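# On the Equivalence of Multilabel Ranking Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed number of labels $K$, large families of ranking losses make the same hypothesis classes learnable. We determine what remains of this equivalence when the sample size may not grow with $K$. For any two losses that are continuous in the normalized ranks, we give a necessary and sufficient condition for learnability to pass from one to the other. The condition is the same in the batch and online settings. When it fails, some class needs $O(1)$ examples under the first loss and $\Omega(K)$ under the second. As a consequence, the learnable classes determine the position weights of a loss up to an affine change. By a different argument, they also determine the discount of NDCG up to scale.

## 1 Introduction

In *multilabel ranking*, a learner orders $K$ labels for each instance and is scored against a vector of relevance grades. Many losses are in use, including the sum loss, the pairwise loss, precision and discounted cumulative gain (DCG). A basic question is whether this choice affects what can be learned.

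Raman, Subedi and Tewari [15] showed that for fixed $K$ it has little effect. They defined two families, $\mathcal L(\ell^{@p}_{\rm sum})$ and $\mathcal L(\ell^{@p}_{\rm prec})$, and proved that the losses within a family have the same learnable classes, both batch and online. For example, the sum loss, the pairwise loss and DCG are equivalent. Their batch conversion between losses multiplies the sample size by $K$, and they leave tighter bounds open. In applications, $K$ can far exceed the sample size.

For multiclass classification, guarantees free of $K$ are well understood [1, 7, 12]. That theory concerns a single loss. Trauger et al. [17] characterize learnability for a range of zero-one valued losses on fixed finite spaces. Wang et al. [18] study how the discount affects normalized DCG (NDCG) on long lists, and Pu et al. [13] study quantitative relations between metrics. To our knowledge, no earlier work compares ranking losses by the classes they make learnable uniformly in $K$.

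We call this property *$K$-free learnability* and prove the following.

- **A complete comparison of continuous losses.** $K$-free learnability passes from one continuous loss to another if and only if a covering condition on the two losses holds (Theorem 4.1). The losses need not be linear, convex or monotone.
- **A dichotomy.** If the condition fails, the sample complexities can be $O(1)$ and $\Omega(K)$. For losses whose limit vanishes exactly on sorted rankings, $O(K)$ is also an upper bound. Thus the factor $K$ in [15] is either avoidable altogether or of the right order.
- **Learnability determines the loss.** Two positional losses are incomparable unless their weights are affinely related (Theorem 4.2). No two of the sum loss, DCG and the pairwise loss with three grades are equivalent. Two NDCG losses are equivalent only if their discounts are proportional, even with one relevant label per example (Theorem 5.1).

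Both separations use classes in which any relevance vector that favors a hypothesis over a fixed baseline also helps to identify that hypothesis. Labels that identify the hypothesis appear in the multiclass examples of Daniely et al. [4]. Our positive result combines boosting by game playing [5] with a weak-regularity update [6]. It then enumerates a bounded amount of advice, following the reductions of Hopkins et al. [9] and Raman et al. [14, 15].

## 2 Preliminaries and Notation

Fix the grades $G=\{0,\dots,B\}$, where $B\ge1$. A ranking $\pi\in\mathcal S_K$ gives label $i$ the rank $\pi_i$, and a relevance vector $y\in G^K$ gives it the grade $y^i$. A *family* $\mathcal H=(\mathcal H_K)$ is a sequence of classes $\mathcal H_K\subset\mathcal S_K^{\mathcal X_K}$ on countable instance spaces. Every $o(1)$ term refers to $K\to\infty$ and is uniform over rankings and relevance vectors. On $\mathbb R^K$ we use $\langle u,v\rangle=\frac1K\sum_iu_iv_i$. Learners may be improper and randomized.

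**Definition 1 (Batch learnability).** Let $m_K(\ell,\epsilon)$ be the least sample size at which some learner has expected risk at most $\inf_{h\in\mathcal H_K}\mathbb E_{\mathcal D}\,\ell(h(x),y)+\epsilon$ for every distribution $\mathcal D$. The family is *$K$-free batch learnable* if $\limsup_K m_K(\ell,\epsilon)<\infty$ for every $\epsilon>0$.

**Definition 2 (Online learnability).** Let $T_K(\ell,\epsilon)$ be the least horizon $T\ge1$ at which some learner has expected regret at most $\epsilon T$ on every fixed stream of length $T$. The family is *$K$-free online learnable* if $\limsup_KT_K(\ell,\epsilon)<\infty$ for every $\epsilon>0$.

Repetition and validation give high-probability batch guarantees at a cost independent of $K$. Online-to-batch conversion gives $m_K\le T_K$.

**Online tools.** On a compact convex set of vectors of norm at most $D$, online gradient descent (OGD) has regret $O(D^2\sqrt n)$ against $n$ linear functions of norm at most $2D$, in any dimension [19]. Exponential weights over $n$ experts has regret $O(\sqrt{T\log n})$ [2].

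We use the latter in the following form. Suppose a rule *wakes* at most $n$ hypotheses during a stream. Keep $n+1$ experts that follow a baseline, and hand one of them to each hypothesis when it wakes. For every $h$, this gives regret $O(\sqrt{T\log(n+1)})$ against the strategy that follows the baseline until $h$ wakes and follows $h$ afterwards.

**Profiles.** For a finite set $A$ of colors, a *profile* is a measurable map $P:[0,1]\to\Delta(A)$, taken modulo null sets. Here $P_a(t)$ is the density of color $a$ at normalized rank $t$. Profiles are a finite-color version of permutation limits [10]. By Arzelà–Ascoli, they form a compact space $\mathcal P_A$ under
$$d(P,P')=\max_{a,t}\Big|\int_0^t(P_a-P'_a)\Big|.$$
The *sizes* of $P$ are the numbers $\int_0^1P_a$. We write $\mathcal P_\lambda$ for the closed set of profiles with sizes $\lambda\in\Delta(A)$. The integrals above are 1-Lipschitz in $t$, so for every integer $L\ge 1$,
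$$d(P,P')\le\frac1L+\max_{a,\ l\in[L]}\Big|\int_0^{l/L}(P_a-P'_a)\Big|.\tag{1}$$

Identify $\pi$ with the matrix $M_{ij}=\mathbf 1\{\pi_i=j\}$. For any doubly stochastic $M$ and coloring $c:[K]\to A$, define
$$P[M,c]_a(t)=\sum_{i:\,c(i)=a}M_{i,\lceil tK\rceil},\qquad u_t(M)_i=K\int_0^tM_{i,\lceil sK\rceil}\,ds\in[0,1].$$
Then
$$\int_0^tP[M,c]_a=\langle u_t(M),\mathbf 1_{c=a}\rangle.\tag{2}$$
A relevance vector is a coloring with $A=G$.

## 3 Ranking Loss Families

**Continuous losses.** A sequence of losses $\ell_K$ is *continuous* if $\ell_K(\pi,y)=F(P[\pi,y])+o(1)$ for some continuous $F:\mathcal P_G\to[0,1]$. The $o(1)$ term affects none of our statements, so we identify the loss with $F$. We write $F(M,y)=F(P[M,y])$.

For $f\in\mathcal P_G$, let $f^\downarrow$ be the *sorted* profile with the same sizes, in which the grades occupy consecutive intervals in decreasing order. Fix gains $0=\gamma_0<\gamma_1<\dots<\gamma_B$. A nonconstant, nonincreasing, integrable weight $w$ on $(0,1)$ defines the *positional loss*
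$$F_w(f)\propto V(f^\downarrow)-V(f),\qquad V(f)=\int_0^1w(t)\sum_g\gamma_gf_g(t)\,dt.$$
These correspond to the linear rank statistics of [3]. The *pairwise loss* is
$$F_{\rm PL}(f)=\sum_{g<g'}\iint_{t<t'}f_g(t)f_{g'}(t')\,dt\,dt'.$$
Appendix A identifies the weights of the sum loss, precision and DCG.

Two continuous losses will be compared through a game on blocks of labels. A *grading* $Q\in\Delta(G)^A$ assigns a distribution of grades to each color. It maps $P\in\mathcal P_A$ to $QP=\sum_aP_aQ_a\in\mathcal P_G$.

**Definition 3 (Cover).** Profiles $P^1,\dots,P^N\in\mathcal P_\lambda$ are *$F$-covered* if some probability measure $\tau$ on $\mathcal P_\lambda$ satisfies
$$\mathbb E_{P\sim\tau}F(QP)\le\min_kF(QP^k)\qquad\text{for every grading }Q.$$
We write $F\succeq F'$ if, for all $A$ and $\lambda$, every finite $F$-covered set is $F'$-covered.

Thus a set is covered when one randomized prediction is as good as its best member, whatever the grading. The following facts connect this game to finite $K$. They are proved in Appendix B.

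**Lemma 3.1.** *Let $F$ be continuous and $A$ finite.*

(a) *For every $\eta>0$ there is $D$ such that, for every $K$, there are maps $\Phi,\Psi$ into a Euclidean ball of radius $D$ with $|F(M,y)-\langle\Phi(M),\Psi(y)\rangle|\le\eta$ for all $M$ and $y$.*

(b) *If the grades $y^i\sim Q_{c(i)}$ are independent, then $\mathbb E_yF(M,y)=F(QP[M,c])+o(1)$, uniformly in $M$, $c$ and $Q$.*

(c) *If the color frequencies of $c_K:[K]\to A$ tend to $\lambda$, then $\{P[\pi,c_K]:\pi\in\mathcal S_K\}$ tends to $\mathcal P_\lambda$ in Hausdorff distance.*

**Top-heavy losses.** A continuous loss is asymptotically insensitive to any single label. NDCG does not have this property, so we treat it separately. A *discount* is a positive nonincreasing sequence $w(1),w(2),\dots$ that tends to $0$. Its loss is
$$\ell_w(\pi,y)=1-\frac{\sum_i\gamma_{y^i}w(\pi_i)}{\max_{\pi'}\sum_i\gamma_{y^i}w(\pi'_i)},\qquad \ell_w(\pi,0)=0.$$

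## 4 Comparing Continuous Losses

Our main result says that covered sets carry exactly the information about a loss that matters for learnability.

**Theorem 4.1.** *For continuous losses $F$ and $F'$, the following are equivalent.*

1. *$F\succeq F'$.*
2. *Every family that is $K$-free batch learnable for $F$ is $K$-free batch learnable for $F'$.*
3. *Every family that is $K$-free online learnable for $F$ is $K$-free online learnable for $F'$.*

*If they fail, some family is $K$-free learnable for $F$ in both settings, while $m_K(F',\epsilon_0)=\Omega(K)$ for a constant $\epsilon_0>0$.*

**Theorem 4.2.** *For positional losses, $F_w\succeq F_{w'}$ if and only if $w'=\alpha w+\beta$ almost everywhere, for constants $\alpha>0$ and $\beta$. If $B\ge2$, the pairwise loss lies strictly above the sum loss $F_{1-t}$ and is incomparable with every positional loss whose weight is not affine.*

In particular, $\mathcal L(\ell^{@K}_{\rm sum})$ contains a continuum of pairwise incomparable losses, such as those with weights $(1-t)^q$ for $q>0$. The next statement shows that the gap in Theorem 4.1 is the largest possible for these losses, for DCG and for the pairwise loss.

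**Proposition 4.3.** *Suppose $F(f)=0$ exactly when $f$ is sorted. If a family is $K$-free batch learnable for $F$, then $m_K(F',\epsilon)=O(K)$ for every continuous $F'$ and every $\epsilon>0$.*

Theorem 4.2 is derived in Appendix A. Proposition 4.3 follows the method of [15, Algorithm 1] and is proved in Appendix B.

We prove Theorem 4.1 in three steps. We first turn $F\succeq F'$ into an approximate statement at finite $K$. We then use it to convert learners. Finally, we build a separating family when $F\not\succeq F'$.

For a distribution $\sigma$ on $\mathcal S_K$ and a doubly stochastic matrix $M$, let
$$\operatorname{gap}_F(\sigma,M)=\max_{y\in G^K}\big[\mathbb E_{\pi\sim\sigma}F(\pi,y)-F(M,y)\big].$$
Taking $y=0$ shows that the gap is nonnegative.

**Lemma 4.4.** *Suppose $F\succeq F'$. For every $\epsilon>0$ there is $\eta_0\in(0,1]$ such that the following holds for all large $K$. For each $\sigma$ there is a distribution $\sigma'$ on $\mathcal S_K$ such that, for all $M$,*
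$$\operatorname{gap}_F(\sigma,M)\le\eta_0\quad\Longrightarrow\quad\operatorname{gap}_{F'}(\sigma',M)\le\epsilon.$$

*Proof.* Suppose not. Along some sequence $K\to\infty$ there are thresholds $\eta_K\to0$ and distributions $\sigma_K$ for which no $\sigma'$ exists. By the minimax theorem [16], there is a finitely supported distribution on pairs $(M,y)$, all with $\operatorname{gap}_F(\sigma_K,M)\le\eta_K$, such that
$$\mathbb E[F'(\pi,y)-F'(M,y)]\ge\epsilon\qquad\text{for every }\pi.$$

Draw $N$ independent pairs. By Lemma 3.1(a) for $F'$ with accuracy $\epsilon/8$, the largest deviation over $\pi$ of the empirical average from this expectation has mean at most $\epsilon/4+(D^2+1)/\sqrt N$. So for some $N$ independent of $K$ there are pairs $(M_k,y_k)$ with
$$\frac1N\sum_{k=1}^N\big[F'(\pi,y_k)-F'(M_k,y_k)\big]\ge\frac\epsilon2\qquad\text{for every }\pi.\tag{3}$$

Color label $i$ by $c(i)=(y_1^i,\dots,y_N^i)\in G^N$, and let $Q^k$ be the grading that reads the $k$th coordinate. Pass to a subsequence on which each $P[M_k,c]$ converges to some $P^k$, and the law of $P[\pi,c]$ under $\sigma_K$ converges weakly to some $\tau$. The $P^k$ have common sizes $\lambda$, and $\tau$ is supported on $\mathcal P_\lambda$.

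Fix a grading $Q$ and draw $y$ as in Lemma 3.1(b). Averaging the gap inequality for $M_k$ over $y$ gives
$$\mathbb E_{\pi\sim\sigma_K}F(QP[\pi,c])\le F(QP[M_k,c])+o(1).$$
In the limit, $\tau$ shows that $P^1,\dots,P^N$ are $F$-covered.

On the other hand, (3) and Lemma 3.1(c) give $\frac1N\sum_k[F'(Q^kP)-F'(Q^kP^k)]\ge\epsilon/2$ for every $P\in\mathcal P_\lambda$. So the profiles are not $F'$-covered, a contradiction. ∎

To use this lemma, we need a prediction $\sigma$ with small gap to a matrix $M$ that behaves like the comparator $h(x)$ on the current relevance vector. Guessing $h(x)$ itself would cost $\Omega(K)$ bits. We instead maintain a matrix that agrees with $h(x)$ only on the tests we actually run, which costs a bounded number of bits.

**Lemma 4.5.** *If $F\succeq F'$, then statements 2 and 3 of Theorem 4.1 hold.*

*Proof.* Fix $\epsilon\in(0,1)$, take $\eta_0$ from Lemma 4.4, and put $\eta=\epsilon\eta_0/8$. Make the following choices.

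- Choose $L$ so that $F$ and $F'$ vary by at most $\eta$ between profiles at distance at most $2/L$.
- Take $\Phi,\Psi,D$ from Lemma 3.1(a) for $F$ with accuracy $\eta$.
- Choose $R$ so that the regret of OGD over $R$ rounds is at most $\eta R$.
- Let $W=\lceil L^3/\eta\rceil$.

None of $L,D,R,W$ depends on $K$. Write $U(M)=(u_{l/L}(M))_{l\in[L]}$. This map is linear, so the image $\mathcal U$ of the doubly stochastic matrices is compact and convex.

> **Algorithm 1: Relabeling one example**
>
> **Input:** an example $(x,y)$; predictors $\hat h_{r,s}$ for $r\in[W]$ and $s\in[R]$; advice $\alpha_1,\dots,\alpha_W$. Each $\alpha_r$ is $\bot$ or a tuple $(s,l,g,\pm)$ with $0\le s\le R$, $l\in[L]$ and $g\in G$.
>
> Let $M_1$ be the identity. For $r=1,\dots,W$:
>
> 1. Set $y_{r,0}=y$. Start a new run of OGD, maximizing over the convex hull of $\Psi(G^K)$.
> 2. For $s=1,\dots,R$, let $z_{r,s}$ be the current iterate. Using fresh coins, draw $y_{r,s}\in G^K$ with $\mathbb E\,\Psi(y_{r,s})=z_{r,s}$. Give OGD the gain vector $\Phi(\hat h_{r,s}(x))-\Phi(M_r)$.
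> 3. If $\alpha_r=\bot$, set $M_{r+1}=M_r$. Otherwise add $\pm\frac1L\mathbf 1_{y_{r,s}=g}$ to component $l$ of $U(M_r)$, project onto $\mathcal U$, and let $M_{r+1}$ be a matrix with that image.

Note that $y_{r,s}$ depends only on the predictors that precede $(r,s)$ in lexicographic order.

**Correct advice.** Fix $h\in\mathcal H_K$. The *correct* advice is $\alpha_r=\bot$ if
$$\big|\langle u_{l/L}(h(x))-u_{l/L}(M_r),\mathbf 1_{y_{r,s}=g}\rangle\big|\le1/L\qquad\text{for all }s,l,g.$$
Otherwise it names the first violation and its sign.

Each update lowers $\|U(h(x))-U(M_r)\|^2$ by at least $2/L^2-1/L^2$. This quantity starts at no more than $L$. Hence at most $L^3$ correct symbols differ from $\bot$. When $\alpha_r=\bot$, (1) and (2) show that $h(x)$ and $M_r$ have losses within $\eta$ on every $y_{r,s}$, under both $F$ and $F'$.

**An ideal batch run.** Train the predictors in lexicographic order. To train $\hat h_{r,s}$, draw $m=m_K(F,\eta)$ fresh examples, relabel each by its $y_{r,s}$ using the correct advice, and run the learner for $F$. Fix the learner's coins, so that its output is a function into $\mathcal S_K$.

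Given the earlier predictors, the relabeled examples are i.i.d. So for an independent example $(x,y)$, also processed with the correct advice,
$$\mathbb E\big[F(\hat h_{r,s}(x),y_{r,s})-F(h(x),y_{r,s})\big]\le\eta\qquad\text{for all }r,s.\tag{4}$$

By averaging, some $r$ has $\Pr[\alpha_r\ne\bot]\le L^3/W\le\eta$. For this $r$, replacing $h(x)$ by $M_r$ in (4) costs at most $2\eta$. Passing to inner products costs another $2\eta$. Since $y_{r,s}$ is drawn with fresh coins,
$$\mathbb E\big\langle\Phi(\hat h_{r,s}(x))-\Phi(M_r),\,z_{r,s}\big\rangle\le5\eta.$$

Let $\sigma_r(x)$ be uniform over $\hat h_{r,1}(x),\dots,\hat h_{r,R}(x)$. The regret bound of OGD, followed by Lemma 3.1(a), gives
$$\mathbb E\operatorname{gap}_F(\sigma_r(x),M_r)\le5\eta+\eta+2\eta=\epsilon\eta_0.$$
The gap is nonnegative, so it exceeds $\eta_0$ with probability at most $\epsilon$.

Let $\sigma'_r(x)$ be the distribution that Lemma 4.4 associates with $\sigma_r(x)$. It can be computed without knowing $y$ or $M_r$. Using $y_{r,0}=y$, we obtain
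$$\mathbb E\,\mathbb E_{\pi\sim\sigma'_r(x)}F'(\pi,y)\le\mathbb E F'(M_r,y)+2\epsilon\le\mathbb E F'(h(x),y)+3\epsilon.\tag{5}$$

**The batch learner.** Draw the $WRm$ training examples and all coins once. Run the construction for every assignment of advice to these examples, and keep every resulting $\sigma'_r$. The number of candidates is bounded independently of $K$. For each $h$, they include the predictor in (5). Selecting among them on a validation sample of bounded size gives expected excess risk at most $4\epsilon$.

**The online learner.** Let $T_0=T_K(F,\eta)$, and divide the stream into $T_0$ epochs of length $E$. Keep one copy of the online learner for each $(r,s)$, with its coins drawn in advance. During an epoch, $\hat h_{r,s}$ is that copy's current prediction rule. At the end of the epoch, choose one of its rounds uniformly, apply Algorithm 1 to it, and update each copy with its pair $(x,y_{r,s})$.

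With the correct advice, the stream given to a copy is independent of that copy's coins. Its regret guarantee is therefore (4), where $(x,y)$ is the chosen round of a uniformly random epoch. This round is uniform over the whole stream. Given its epoch, it is independent of the predictors in use during that epoch. The derivation of (5) applies unchanged and bounds the average loss of $\sigma'_r$ over the stream.

Create one expert for each $r$ and each assignment of advice to the $T_0$ chosen rounds. Their number is bounded independently of $K$ and $E$. For large $E$, exponential weights adds at most $\epsilon$ to the average regret. ∎

It remains to prove the separation. We realize the covered profiles by rankings whose arrangement inside each color is random. A relevance vector that ignores this arrangement gives no hypothesis an advantage over the cover. A relevance vector that exploits it can favor only a few hypotheses.

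**Lemma 4.6.** *If $F\not\succeq F'$, there is a family that is $K$-free online learnable for $F$ and has $m_K(F',\epsilon_0)=\Omega(K)$ for some $\epsilon_0>0$.*

*Proof.* Take $P^1,\dots,P^N\in\mathcal P_\lambda$ that are $F$-covered by $\tau$ but not $F'$-covered. Apply the minimax theorem, repeating profiles if necessary. We obtain gradings $Q^k$, a distribution $\rho$ on $[N]$ and $\beta>0$ with
$$\sum_k\rho_kF'(Q^kP)\ge\sum_k\rho_kF'(Q^kP^k)+\beta\qquad\text{for every }P\in\mathcal P_\lambda.\tag{6}$$

**Random rankings.** Fix a coloring $c$ of $[K]$ with frequencies $\lambda+o(1)$. For $P\in\mathcal P_\lambda$, choose a ranking $\pi_P$ whose profile is nearest to $P$. By Lemma 3.1(c), the distance is $o(1)$.

Let $\Pi_P$ be obtained from $\pi_P$ by shuffling the labels of each color uniformly and independently. Let $\bar M_P$ be its mean matrix. If $Q_y$ records the grade frequencies of $y$ within each color, then $P[\bar M_P,y]=Q_yP[\pi_P,c]$. Hence $F(\bar M_P,y)=F(Q_yP)+o(1)$.

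For fixed $v\in[-1,1]^K$, put $Z=\langle u_t(\Pi_P)-u_t(\bar M_P),v\rangle$. Hoeffding's bound for sampling without replacement [8], applied to each color, gives $\mathbb Ee^{\xi Z}\le e^{\xi^2/(2K)}$ for all real $\xi$ when $tK$ is an integer. Convexity extends this to all $t$. Consequently,
$$\mathbb EZ^2\le1/K,\qquad\mathbb Ee^{KZ^2/4}\le\sqrt2.\tag{7}$$

The *baseline* $\sigma$ draws $P\sim\tau$ and outputs $\Pi_P$. By (1), (2), (7) and the covering property,
$$\mathbb E_{\pi\sim\sigma}F(\pi,y)=\mathbb E_{\tau}F(Q_yP)+o(1)\le\min_kF(\bar M_{P^k},y)+o(1).\tag{8}$$

**The class.** Let $\mathcal X_K=[K]$. For every $b\in[N]^K$ and every $x$, draw $h_b(x)$ independently with the law of $\Pi_{P^{b_x}}$. Put
$$e_{b,x,t}=u_t(h_b(x))-u_t(\bar M_{P^{b_x}})\in[-1,1]^K.$$
For $b\ne b'$, condition on $h_{b'}$ and apply (7). The probability that $\sum_x\langle e_{b,x,t},e_{b',x,t}\rangle^2$ exceeds $C$ is at most $2^{K/2}e^{-CK/4}$.

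Take $C=12+8\ln N$. A union bound over at most $K^2N^{2K}$ events gives a realization in which
$$\sum_x\langle e_{b,x,t},e_{b',x,t}\rangle^2\le C\quad\text{for all }b\ne b'\text{ and all }t=l/L,\ \ 1\le l\le L\le K.\tag{9}$$
Fix this realization and let $\mathcal H_K=\{h_b\}$.

**Hardness for $F'$.** Draw the coordinates of $b$ independently from $\rho$. An example has $x$ uniform and independent grades $y^i\sim Q^{b_x}_{c(i)}$. By Lemma 3.1(b), the mean risk of $h_b$ is $\sum_k\rho_kF'(Q^kP^k)+o(1)$.

If the test instance $x$ is absent from the sample, then $b_x$ is independent of the prediction. By (6) and Lemma 3.1(b,c), the learner's expected loss then exceeds the mean risk of $h_b$ by at least $\beta-o(1)$. With at most $\beta K/4$ examples, the test instance is present with probability at most $\beta/4$. The mean excess risk is thus at least $3\beta/4-o(1)$. Hence $m_K(F',\beta/2)>\beta K/4$ for large $K$.

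**Learning $F$ on distinct instances.** Fix $\epsilon$. Choose $L$ so that $F$ varies by at most $\epsilon$ between profiles at distance at most $2/L$. Define the *energy*
$$\mathcal E_b(x,y)=\sum_{l\in[L]}\sum_{g\in G}\langle e_{b,x,l/L},\mathbf 1_{y=g}\rangle^2.$$
If $\mathcal E_b(x,y)\le1/L^2$ and $K$ is large, then (1), (2) and (8) show that the baseline has expected loss at most $F(h_b(x),y)+2\epsilon$.

Consider at most $T$ rounds with distinct instances. We bound the number of hypotheses with large total energy by a Gram matrix argument, as in the Johnson bound. For a set $S$ of indices $b$, the Gram matrix of $(e_{b,x,l/L})_{b\in S}$ has operator norm at most $1+\Gamma_{x,l}$, where
$$\Gamma_{x,l}^2=\sum_{b\ne b'\in S}\langle e_{b,x,l/L},e_{b',x,l/L}\rangle^2.$$
Since $\sum_g\|\mathbf 1_{y=g}\|^2=1$, we have $\sum_{b\in S}\mathcal E_b(x,y)\le\sum_l(1+\Gamma_{x,l})$. By (9) and Cauchy–Schwarz, the total energy of $S$ over these rounds is at most
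$$L\big(T+|S|\sqrt{CT}\big).$$

Wake $h_b$ when its cumulative energy reaches $2L\sqrt{CT}$. By the last display, at most $\sqrt T$ hypotheses ever wake. Until $h_b$ wakes, its energy exceeds $1/L^2$ in at most $2L^3\sqrt{CT}+1$ rounds. The waking scheme of Section 2 therefore has regret at most $2\epsilon$ per round, plus $O(L^3\sqrt{CT}+\sqrt{T\log T})$.

**Repeated instances.** Fix an integer $J$. For each $j\le J$, the rounds in which an instance occurs for the $j$th time have distinct instances. Run a separate waking scheme on each of these $J$ substreams.

At most $T/J$ instances occur more than $J$ times. For each of them, handle the remaining rounds by OGD on the convex hull of $\Phi(\mathcal S_K)$, with $\Phi,\Psi,D$ from Lemma 3.1(a) at accuracy $\epsilon$. Use the loss vectors $\Psi(y)$, and predict a random ranking whose mean feature vector is the iterate. By Cauchy–Schwarz over these instances, the total regret is at most
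$$2\epsilon T+O\big(JL^3\sqrt{CT}+J\sqrt{T\log T}+D^2T/\sqrt J\big).$$
Choosing $J$ and then $T$, both independent of $K$, makes this at most $3\epsilon T$. ∎

Lemma 4.5 shows that statement 1 implies statements 2 and 3. Since $m_K\le T_K$, the family of Lemma 4.6 refutes both when statement 1 fails. This proves Theorem 4.1.

## 5 Comparing Top-Heavy Losses

The construction above uses many relevant labels per example. We now show that learnability determines the loss even when relevance is sparse. Restrict the relevance vectors to have at most $s$ nonzero entries, where $s\ge1$ is fixed. We also allow $s=\infty$, meaning no restriction, if both discounts have divergent sums. This covers the usual discounts $1/\log_2(1+j)$ and $1/j$.

**Theorem 5.1.** *In either the batch or the online setting, $\ell_w$ and $\ell_{w'}$ have the same $K$-free learnable families if and only if $w$ and $w'$ are proportional. Otherwise, some family is $K$-free online learnable for one loss and needs $\Omega(\log K)$ examples at constant accuracy for the other.*

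Proportional discounts define the same loss, so only the separation needs proof. Normalize $w(1)=w'(1)=\gamma_1=1$. Call a list of ranks $d_1\le\dots\le d_N$ *$w$-feasible* if
$$\sum_{i\le k}w(d_i)\le\sum_{i\le k}w(i)\qquad\text{for all }k\le N.$$
This is weak majorization. It implies that $(w(d_i))_{i\le N}$ lies coordinatewise below a convex combination of permutations of $(w(i))_{i\le N}$ [11]. Hence some random ordering of $N$ labels gives each label $i$ an expected discount of at least $w(d_i)$.

We first show that learnability determines the feasible lists, and then that the feasible lists determine the discount.

**Lemma 5.2.** *If some list is $w$-feasible but not $w'$-feasible, then some family is $K$-free online learnable for $\ell_w$ and has $m_K(\ell_{w'},\epsilon_0)=\Omega(\log K)$ for some $\epsilon_0>0$.*

*Proof.* Passing to a prefix of the list, we may assume
$$\beta=\frac1N\sum_{i\le N}\big(w'(d_i)-w'(i)\big)>0.$$
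This forces $N\ge2$. Let $p=\max(N,d_N)$, $n=\lfloor\frac13\log_NK\rfloor$ and $\mathcal X_K=[n]$.

**The class.** Call the labels $1,\dots,N$ *shared*, and give each $b\in[N]^n$ its own $p$ *private* labels. Together these are $S=O(K^{1/3})$ *special* labels. By pigeonhole, there is an interval $I$ of $S-p$ ranks in $(K/2,K]$ on which $w$ varies by $O(S/K)$.

A ranking is *standard* if the special labels occupy $[p]\cup I$ and all other labels occupy fixed positions. For standard rankings,
$$\sum_i\gamma_{y^i}w(\pi_i)=c(y)+\sum_{i:\,\pi_i\le p}\gamma_{y^i}w(\pi_i)+o(1),\tag{10}$$
where $c(y)$ does not depend on $\pi$. To see this, let $c(y)$ credit every special label with the discount $w(\min I)$ and every other label with its own discount. The error is $O(S^2/K+p\,w(\min I))$.

Let $h_b(x)$ be a standard ranking that puts the shared label $b_x$ at rank $d_{b_x}$ and fills the rest of the top $p$ with private labels of $b$.

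**Hardness for $w'$.** Choose $b$ uniformly. Let $x$ be uniform, and let $b_x$ be the only relevant label. The mean NDCG of $h_b$ is $\frac1N\sum_iw'(d_i)$. At an unseen instance, any learner has mean NDCG at most $\frac1N\sum_{i\le N}w'(i)$. So a sample of size at most $\beta n/2$ leaves excess risk at least $\beta/2$.

**Learning for $w$.** The baseline is a random standard ranking that puts the shared labels in the top $N$ and gives label $i$ expected discount at least $w(d_i)$.

Fix $\epsilon$. If $s$ is finite, let $s_0=s$. Otherwise choose $s_0$ with $\sum_{j\le s_0}w(j)\ge\gamma_Bp/\epsilon$. By (10), in a round with more than $s_0$ relevant labels, all standard rankings have losses within $\epsilon+o(1)$ of each other.

After any other round, wake every $h_b$ that has a relevant private label. At most $s_0T$ hypotheses wake. If no private label of $b$ is relevant, (10) shows that the baseline is as good as $h_b$ up to $o(1)$. For large $K$, the waking scheme thus has regret at most $2\epsilon T+1+O(\sqrt{T\log(s_0T+1)})$. This is at most $3\epsilon T$ for some $T$ independent of $K$. ∎

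**Lemma 5.3.** *Two discounts with the same feasible lists are proportional.*

*Proof.* We use the method of standard sequences from measurement theory, measuring each drop of the discount in small, nearly equal units.

Put $a_i=w(i)-w(i+1)$. For a finite interval of ranks $I$, put
$$C(I)=\sum_{k\in I}\big(w(\min I)-w(k)\big).$$
Define $a'_i$ and $C'(I)$ in the same way from $w'$.

Given $i$ and disjoint intervals $I_1,\dots,I_q$ to the right of $i+1$, modify the list $d_k=k$ by setting $d_i=i+1$ and $d_k=\min I_j$ for $k\in I_j$. End the list after the last interval. The partial sums of $w(d_k)-w(k)$ are zero before $i$, equal $-a_i$ at $i$, and are nondecreasing afterwards. So the list is $w$-feasible exactly when $\sum_jC(I_j)\le a_i$. By hypothesis,
$$\sum_jC(I_j)\le a_i\iff\sum_jC'(I_j)\le a'_i.\tag{11}$$

Fix $i_0$ with $a_{i_0}>0$, and fix $\eta\in(0,a_{i_0}/2)$. As $k$ grows, $C([j,k])$ increases from $0$ to infinity in steps of at most $w(j)$. Since $w(j)\to0$, there are disjoint intervals $I_1,I_2,\dots$ moving to infinity with $C(I_j)\to\eta$. Pass to a subsequence on which $C'(I_j)\to\eta'\in[0,\infty]$.

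Apply (11) to $q$ intervals far along this subsequence. For all $i$ and all integers $q\ge1$,
$$q\eta<a_i\ \Rightarrow\ q\eta'\le a'_i,\qquad\quad q\eta>a_i\ \Rightarrow\ q\eta'\ge a'_i.$$
The case $i=i_0$, $q=1$ shows that $\eta'$ is finite. Put $\kappa=\eta'/\eta$. Choosing the integers $q$ closest to $a_i/\eta$ on either side, and using $a_i'\ge0$, gives
$$|a'_i-\kappa a_i|\le\kappa\eta\qquad\text{for all }i.$$

The case $i=i_0$ yields $\kappa\le2a'_{i_0}/a_{i_0}$. Let $\eta\to0$ along a sequence on which $\kappa$ converges to some $\kappa_*$. Then $a'_i=\kappa_*a_i$ for every $i$. Both discounts tend to zero, so summing gives $w'=\kappa_*w$. ∎

Lemmas 5.2 and 5.3 prove Theorem 5.1.

For finite $s$, Lemma 5.2 also applies to discounts that vanish after a cutoff. With cutoff 2, the list $(2,\dots,2)$ of length $N\ge2$ is feasible exactly when $N\le1+w(1)/w(2)$. So NDCG@2 already gives infinitely many inequivalent losses, distinguished by $\lfloor w(1)/w(2)\rfloor$.

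## 6 Discussion

For fixed $K$, learnability depends on position weights only through their ties. Once the guarantees must be independent of $K$, it depends on their numerical values. For continuous losses, the covered sets form a complete invariant, shared by the batch and online settings.

Some questions remain. For top-heavy losses we determined equivalence, but not the full order of implications. Average precision and reciprocal rank with several relevant labels fall outside both of our families. We also made no attempt to optimize the dependence on $\epsilon$ in Lemma 4.5.

## A Categorizing Standard Losses

The losses below are defined in [15]. After multiplication by the stated scale and a suitable constant, each is continuous. Here $p/K\to\theta$.

| Loss | Scale | Limit |
|---|---|---|
| Sum loss@$p$, $0<\theta\le1$ | $K^{-2}$ | $w(t)=(\theta-t)_+$ |
| Precision loss@$p$, $0<\theta<1$ | $K^{-1}$ | $w(t)=\mathbf 1\{t\le\theta\}$ |
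| DCG loss@$p$, $0<\theta<1$ | $K^{-1}\ln K$ | $w(t)=\mathbf 1\{t\le\theta\}$ |
| DCG loss | $K^{-1}\ln^2K$ | $w(t)=-\ln t$ |
| Pairwise loss | $K^{-2}$ | $F_{\rm PL}$ |

The last row is an identity. In the other rows, the position weights converge in $L_1$ after scaling and adding a constant. For the DCG loss, use
$$\ln^2K\,\Big(\frac1{\ln(1+\lceil tK\rceil)}-\frac1{\ln K}\Big)\longrightarrow-\ln t.$$
For large $K$, the left side is bounded in absolute value by $2|\ln t|+1$ on $t\ge K^{-1/2}$. Smaller $t$ contribute $O(K^{-1/2}\ln^2K)$ to the integral. The same split handles DCG@$p$.

*Proof of Theorem 4.2.* **Covers for positional losses.** We claim that $P^1,\dots,P^N$ are $F_w$-covered exactly when, for each color $a$, the integral $\int wP^k_a$ does not depend on $k$.

These integrals, together with $Q$ and $\lambda$, determine $F_w(QP^k)$. So if they agree, $P^1$ is a cover. Conversely, let $\tau$ be a cover. Give color $a$ grade 1 and all other colors grade 0. This yields $\mathbb E_\tau\int wP_a\ge\int wP^k_a$. Both sides sum over $a$ to $\int w$, so equality holds for every $a$ and $k$.

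It follows that affinely related weights have the same covered sets, whatever the gains. If $w'\notin\operatorname{span}(1,w)$, duality gives a measurable $u$ with $|u|\le1$ and
$$\int u=\int uw=0\ne\int uw'.$$
The two-color profiles $P^\pm=\big(\frac{1\pm u}2,\frac{1\mp u}2\big)$ are then $F_w$-covered but not $F_{w'}$-covered. Finally, $w'=\alpha w+\beta$ forces $\alpha>0$, because both weights are nonincreasing and nonconstant.

**The pairwise loss lies above the sum loss.** Put $c_{ab}(P)=\iint_{t<t'}P_a(t)P_b(t')$. For fixed $Q$, the loss $F_{\rm PL}(QP)$ is linear in these numbers. They satisfy
$$c_{ab}+c_{ba}=\lambda_a\lambda_b,\qquad\sum_bc_{ba}=\int tP_a(t)\,dt.$$
Giving color $a$ grade 1 and all others grade 0 makes the pairwise loss $\int tP_a-\lambda_a^2/2$. By the summation argument above, $F_{\rm PL}$-covered profiles agree on every $\int tP_a$. Hence $F_{\rm PL}\succeq F_{1-t}$.

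**Strictness.** We use the classical intransitive dice. Divide $[0,1]$ into nine equal intervals, and let three colors occupy the intervals numbered $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. Call this profile $P^1$, and let $P^2(t)=P^1(1-t)$. Every color has mean position $1/2$ in both profiles, so they are covered for the sum loss.

Let $Q$ give the colors the grades $(0,1,2)$, and let $\bar Q$ give them $(2,1,0)$. Counting pairs gives $F_{\rm PL}(QP^1)=F_{\rm PL}(\bar QP^2)=13/81$. But every profile $P$ with these sizes has $F_{\rm PL}(QP)+F_{\rm PL}(\bar QP)=27/81$. So $P^1,P^2$ are not $F_{\rm PL}$-covered.

**Incomparability.** Suppose $w$ is not affine. If $F_w\succeq F_{\rm PL}$, then $F_w\succeq F_{1-t}$, which we have excluded. For the other direction, choose $u$ with $|u|\le 1$ and $\int u=\int tu=0\ne\int uw$. With two colors, the identities above determine every $c_{ab}$ from $\lambda$ and $\int tP_1$. So the profiles $P^\pm$ are $F_{\rm PL}$-covered but not $F_w$-covered. ∎

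## B Technical Lemmas

*Proof of Lemma 3.1.* (a) The functions $f\mapsto\int_0^tf_g$ separate the points of $\mathcal P_G$. By Stone–Weierstrass, $F$ is within $\eta$ of a polynomial in finitely many of them. By (2), each is an inner product of a vector depending on $M$ with a vector depending on $y$, both of norm at most 1. Tensor products represent monomials, and direct sums represent linear combinations. The resulting norms are bounded in terms of the coefficients alone.

(b) The variable $\langle u_t(M),\mathbf 1_{y=g}\rangle$ has mean $\int_0^t(QP[M,c])_g$ and variance at most $1/K$. Chebyshev's inequality and (1) show that $d(P[M,y],QP[M,c])\to0$ in probability, uniformly in $M$, $c$ and $Q$. The claim follows from the uniform continuity of $F$.

(c) Every limit point of the profiles $P[\pi,c_K]$ has sizes $\lambda$. By compactness, they lie within $o(1)$ of $\mathcal P_\lambda$.

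Conversely, given $P\in\mathcal P_\lambda$, color each rank $j$ independently according to the average of $P$ on $((j-1)/K,j/K]$. As in (b), some outcome is within $o(1)$ of $P$, uniformly in $P$. Recoloring $o(K)$ ranks makes its color counts equal to those of $c_K$. The result is $P[\pi,c_K]$ for some $\pi$. ∎

*Proof of Proposition 4.3.* Choose $L$ so that $F'$ varies by at most $\epsilon$ between profiles at distance at most $3/L$, and let $K\ge L$. By compactness, there is $\kappa>0$ such that $F(f)\le\kappa$ implies $d(f,f^\downarrow)\le1/L$.

Fix $h\in\mathcal H_K$. Relabel each instance $x$ by the indicator of the top $\lfloor lK/L\rfloor$ labels of $h(x)$, with $l$ uniform in $[L]$. Then $h$ has zero loss under $F$. Train $\hat h$ on $m=m_K(F,\epsilon\kappa/L)$ such examples.

By Markov's inequality, with probability at least $1-\epsilon$ over the training and a fresh $x$, the loss of $\hat h(x)$ is at most $\kappa$ for every $l$. In that event, each top set of $h(x)$ of size $\lfloor lK/L\rfloor$ shares all but $K/L$ labels with the corresponding top set of $\hat h(x)$. By (1) and (2),
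$$d\big(P[\hat h(x),y],P[h(x),y]\big)\le3/L\qquad\text{for every }y.$$
So the expected $F'$-risk of $\hat h$ exceeds that of $h$ by at most $2\epsilon$.

The learner does not know $h$, but it can train on all $2^{Km}$ binary relabelings of its $m$ instances. Selecting among the resulting predictors with $O(Km/\epsilon^2)$ further examples adds at most $\epsilon$ to the expected risk. Since $m$ is bounded for large $K$, the total sample size is $O(K)$. ∎
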